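# The Cost of a Bottleneck: Sharp Limits on Instrument Strength in Stationary Linear SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear stochastic differential equation (SDE) with latent confounders, root instruments identify the direct effects on a target from the stationary covariance, provided that one covariance block has full rank. This rank can remain full even when all instruments act through a single intermediate variable. We ask what such a bottleneck costs. We first show that it costs nothing in generic rank, which equals a matching number. We then show that instrument strength is limited by the *congestion* $\chi$ of the graph. If the relaxation rates of the instruments lie within a factor $\kappa$, the smallest squared canonical correlation is at most a Zolotarev number, and hence at most $4\exp(-\pi^2(\chi-1)/\log 4\kappa)$. The rest of the drift only needs to be stable, and the Zolotarev bound is exact for complete layered graphs. Under sufficiently rich confounding, every estimator needs a number of samples exponential in $\chi$.

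## 1 Introduction

Stationary SDEs give a causal interpretation to cross-sectional data from systems with feedback (Varando and Hansen, 2020). In the linear case, the direct effects are the entries of the drift matrix, and the Lyapunov equation ties them to the covariance.

For systems with latent variables, Garcez Vicente and Salehkaleybar (2026) showed that root instruments $Z$ identify the effects of the observed parents $P$ of a target whenever $\Sigma_{PZ}$ has full row rank. They characterized this condition for direct instruments and gave a sufficient condition, based on disjoint paths, when there are intermediate vertices. Their experiments show that recovery can succeed with too few intermediate vertices to carry such paths.

This has no counterpart in linear structural equation models, where a separator of size $q$ forces rank at most $q$. It raises a quantitative question: *how strong can instruments be when they must share vertices?* We optimize over all stable drifts, so the answer is a property of the graph and cannot be attributed to weak edges. Our contributions are:

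- We determine the generic rank of $\Sigma_{PZ}$ in every graph (Theorem 1).
- We bound each canonical correlation between $X_P$ and $X_Z$ in terms of congestion and the spread of the instrument rates alone (Theorem 2).
- We show that the bound is the exact supremum for complete layered graphs (Theorem 3). In general graphs, congestion determines how fast the optimal strength improves with the spread, up to a logarithmic factor in the exponent (Theorem 4).
- We prove an exponential sample size lower bound for all estimators (Theorem 5), and a trek separation inequality for vertices that need not be roots (Theorem 6).

## 2 Related Work

**Identification in stationary SDEs.** Dettling et al. (2023) studied identifiability under full observation, and van Seeventer and Salehkaleybar (2026) studied the signs of effects. Boege et al. (2025) showed that all conditional independences implied by the graph come from marginal ones. Pennig et al. (2026) identify effects from instrument trajectories under a controllability condition and also give stationary moment conditions. The closest work is Garcez Vicente and Salehkaleybar (2026), whose instrumental equations we use. Our Theorem 1 replaces their two graphical rank conditions by one exact criterion.

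**Ranks and separators.** Vertex separators determine the generic ranks of transfer matrices (van der Woude, 1991) and of covariance blocks in structural equation models (Sullivant et al., 2010). Theorem 1 is closer to structural controllability, where reachability suffices once all self-loops are present (Lin, 1974).

**Decay of singular values.** Solutions of Lyapunov and Sylvester equations with low-rank right-hand sides often have rapidly decaying singular values (Penzl, 2000). Beckermann and Townsend (2017) bound this decay by Zolotarev numbers. Applied directly here, their theorem needs normality or a spectral set for the drift, and it sees only the rank of the matrix of edges leaving $Z$. Our bound sees every separator, needs no such assumption, and concerns canonical correlations, the standard measure of instrument relevance (Hall et al., 1996). Exponential barriers are also known for control energy (Pasqualetti et al., 2014) and for learning from trajectories (Tsiamis and Pappas, 2021). The latter result exhibits hard systems, whereas Theorem 5 applies at every point of a regular class.

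## 3 Preliminaries

### 3.1 Stochastic differential equations

Let $dX=MX\,dt+C^{1/2}dW$, with $M=(m_{uu'})$ stable and $C$ known, diagonal and positive definite. The stationary covariance solves $M\Sigma+\Sigma M^\top+C=0$.

Let $\mathcal H$ be the space of real, strictly proper rational functions with all poles in the open left half-plane, with norm $\|F\|^2=\frac1{2\pi}\int_{\mathbb R}|F(\mathrm it)|^2dt$. For $a>0$, the function $\phi_a(s)=\sqrt{2a}/(s+a)$ has norm one and satisfies $\langle F,\phi_a\rangle=\sqrt{2a}\,F(a)$. Hence

$$2a\,F(a)^2\le\|F\|^2. \tag{1}$$

For a vector $v$, let $F_v$ have components $F_{v,u}(s)=\sqrt{c_{uu}}\;v^\top(sI-M)^{-1}e_u$. Plancherel's theorem, applied to $\Sigma=\int_0^\infty e^{Mt}Ce^{M^\top t}dt$, gives

$$v^\top\Sigma w=\langle F_v,F_w\rangle=\sum_u\langle F_{v,u},F_{w,u}\rangle. \tag{2}$$

### 3.2 Graphical Representation

The graph $G=(V,E)$ contains all self-loops and may contain cycles of any length. A drift is *admissible* if it is stable and $m_{uu'}=0$ whenever $u'\to u\notin E$. A property is *generic* if it holds outside a proper algebraic subset of the admissible drifts. Paths are directed and may consist of one vertex. A *root* has no parent other than itself.

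Fix a set $Z$ of roots and a nonempty set $P\subseteq V\setminus Z$.

**Definition 1 (Congestion).** A *path system* of size $j$ consists of $j$ paths from distinct vertices of $Z$ to distinct vertices of $P$. Its congestion is the largest number of its paths that contain a common vertex. Let $\chi_j$ be the least congestion of a path system of size $j$, with $\chi_j=\infty$ if none exists. Put $\chi=\chi_{|P|}$.

Path systems correspond to integer flows in the following *split network*. Replace each vertex by an arc of capacity $k$ and give the non-loop edges infinite capacity. Join a source to $Z$, and $P$ to a sink, by arcs of capacity one. The maximum flow is at least $j$ exactly when $\chi_j\le k$, so $\chi_j$ is computable in polynomial time.

### 3.3 Problem Formulation

The *rate* of $z\in Z$ is $s_z=-m_{zz}=c_{zz}/(2\Sigma_{zz})$, and the *spread* is $\max_zs_z/\min_zs_z$.

In the *instrumental setting*, $y$ is an observed target, $P$ is the set of its observed parents including $y$, and $P'=P\setminus\{y\}$. The vertices of $Z$ are observed, and none is an ancestor of a latent parent of $y$. The $(y,z)$ entries of the Lyapunov equation then read

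$$\sum_{p\in P}m_{yp}\Sigma_{pz}=s_z\Sigma_{yz},\qquad z\in Z. \tag{3}$$

We assume this setting only where stated.

For a root $z$, the function $F_{e_z}$ is a multiple of $\phi_{s_z}e_z$. Distinct roots are therefore independent. For $v\in\mathbb R^P$, the variance of $v^\top X$ and the part of it explained by $X_Z$ are

$$\mathcal V(v)=\sum_{u\in V}\|F_{v,u}\|^2,\qquad \mathcal E(v)=\sum_{z\in Z}\frac{(v^\top\Sigma e_z)^2}{\Sigma_{zz}}=\sum_{z\in Z}2s_zF_{v,z}(s_z)^2. \tag{4}$$

**Definition 2 (Strength).** The squared canonical correlations $\rho_1^2\ge\dots\ge\rho_{|P|}^2$ are the eigenvalues of $\mathcal E$ relative to $\mathcal V$. The *strength* is $\rho=\rho_{|P|}$. For $\kappa>1$, let $\rho^*(\kappa)$ be the supremum of $\rho$ over admissible drifts with spread at most $\kappa$.

Thus $\rho>0$ exactly when $\Sigma_{PZ}$ has full row rank.

**Zolotarev numbers.** Put $\beta_0=1$ and

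$$\beta_k(\kappa)=\min_{\lambda_1,\dots,\lambda_k>0}\ \max_{1\le s\le\kappa}|r(s)|,\qquad r(s)=\prod_{i=1}^k\frac{s-\lambda_i}{s+\lambda_i}.$$

These numbers decrease with $k$, and $\beta_k^2$ is the Zolotarev number of $[-\kappa,-1]$ and $[1,\kappa]$.

**Lemma 1** (Zolotarev; see Wachspress, 2013, and Beckermann and Townsend, 2017, Section 3). *Let $k\ge1$ and $\kappa>1$. For the minimizing $r$, there are points $1=\sigma_0<\lambda_1<\sigma_1<\dots<\lambda_k<\sigma_k=\kappa$ with $|r(\sigma_i)|=\beta_k(\kappa)$. Moreover, $\beta_k(\kappa)^2\le4\exp(-\pi^2k/\log4\kappa)$.*

We also use the elementary direction of van der Woude's theorem.

**Lemma 2.** *If every path from $S$ to $T$ meets $Q$, then $[(\lambda I-M)^{-1}]_{TS}$ has rank at most $|Q|$ for every admissible $M$ and every $\lambda>0$.*

**Proofs.** The Appendix contains a proof of Lemma 2 and a full proof of each result that is sketched in the text.

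## 4 Generic Rank under Bottlenecks

Let $\nu$ be the size of a maximum matching in the bipartite graph that joins $z\in Z$ to $p\in P$ whenever $G$ has a path from $z$ to $p$.

**Theorem 1 (Rank characterization).** *Generically, $\operatorname{rank}\Sigma_{PZ}=\nu$. In the instrumental setting, (3) generically determines $m_{yx}$ if and only if every maximum matching covers $x$.*

*Proof sketch.* The zero pattern of $\Sigma_{PZ}$ gives the upper bound. For the converse, we give the instruments widely separated rates and let the vertices of $P$ act as low-pass filters. The relevant minor approaches an invertible block triangular matrix, however much the paths overlap.

No disjointness is required. A single intermediate vertex can thus support the identification of any number of effects.

## 5 Instrument Strength under Bottlenecks

### 5.1 A Congestion Bound

**Theorem 2.** *For every admissible drift with spread at most $\kappa$, and all integers $0\le k<\chi_j$,*

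$$\rho_j\le\beta_k(\kappa)\le2\exp\Big(-\frac{\pi^2k}{2\log4\kappa}\Big).$$

*Proof.* The case $k=0$ is trivial. For $k\ge1$, the split network has a cut of capacity less than $j$. Hence there are $Z_0\subseteq Z$, $P_0\subseteq P$ and $Q\subseteq V$ such that every path from $Z\setminus Z_0$ to $P\setminus P_0$ meets $Q$, and

$$|Z_0|+|P_0|+k|Q|<j.$$

Rescale the minimizer in Lemma 1 so that $|r(s_z)|\le\beta_k$ for all $z$, and call its zeros $\lambda_1,\dots,\lambda_k$. Consider the vectors $v\in\mathbb R^P$ that satisfy

1. $v_p=0$ for $p\in P_0$;
2. $F_{v,z}(s_z)=0$ for $z\in Z_0$;
3. $F_{v,z}(\lambda_i)=0$ for $z\in Z\setminus Z_0$ and $i\le k$.

Given condition 1, Lemma 2 shows that condition 3 imposes at most $|Q|$ independent constraints for each $i$. These vectors therefore form a subspace of codimension less than $j$.

Take such a $v$ and any $z\in Z\setminus Z_0$. Then $F_{v,z}/r\in\mathcal H$, and this function has the same norm as $F_{v,z}$ because $|r|=1$ on the imaginary axis. Applying (1) to it gives

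$$2s_zF_{v,z}(s_z)^2\le r(s_z)^2\|F_{v,z}\|^2\le\beta_k^2\|F_{v,z}\|^2.$$

Summing in (4) yields $\mathcal E(v)\le\beta_k^2\mathcal V(v)$. The Courant–Fischer theorem completes the proof. ∎

Division by a Blaschke product is a classical device for bounding widths of analytic functions (Fisher and Micchelli, 1980). Here the graph determines how many constraints the division costs.

**Remark 1.** In the instrumental setting, every path from $Z$ to $P$ meets $P'$, so $\chi\ge2$. Hence in every such model

$$\rho\le\beta_1(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

This quantifies the requirement of Garcez Vicente and Salehkaleybar that two instruments have different self-drifts.

**Remark 2.** The canonical correlations and the spread are determined by the observed covariance and $C$. If $\rho_j>\beta_k(\kappa)$, then every set separating $Z$ from $P$, observed or latent, has at least $j/k$ vertices.

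### 5.2 Layered Graphs

We next consider graphs of the type used in the bottleneck experiments of Garcez Vicente and Salehkaleybar.

**Theorem 3 (Exact optimal strength).** *In the instrumental setting, let $Q$ be disjoint from $Z\cup P$ and meet every path from $Z$ to $P$. Suppose that $1\le|Q|<|P|\le|Z|$, and that $G$ contains all edges from $Z$ to $Q$ and from $Q$ to $P'$. Then $\chi=\lceil|P|/|Q|\rceil$ and*

$$\rho^*(\kappa)=\beta_{\chi-1}(\kappa)\qquad\text{for every }\kappa>1.$$

*Proof sketch.* We place the instrument rates at the points $\sigma_i$ of Lemma 1 and the rates of the parents at the zeros $\lambda_i$. Linear combinations of the parents then correspond to polynomials $g$. The reflection $g(s)\mapsto g(-s)$ turns the trivial bound $\rho_1\le1$ into the required lower bound on $\rho$.

For example, take ten parents behind one intermediate vertex, with at least eleven instruments and spread at most ten. All effects are generically identifiable, yet every stable drift has $\rho^2<10^{-11}$. Adding instruments with rates in the same range does not help.

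### 5.3 General Graphs

A wider spread compensates for a bottleneck, at a speed set by the congestion.

**Theorem 4.** *Suppose $2\le\chi<\infty$ and put $\ell=\lceil\chi\log|P|\rceil$. There is a constant $K$, depending only on $G$, $Z$ and $P$, such that for all $\kappa>1$,*

$$\kappa^{-\frac1{2(\chi-1)}}\ \le\ 1-\rho^*(\kappa)^2\ \le\ K\,\kappa^{-\frac1{2(\ell-1)}}.$$

*In the instrumental setting, if no path joins two distinct vertices of $P'$, the same holds with $\ell=\chi$, so that the exponents agree.*

*Proof sketch.* The lower bound follows from Theorem 2. For the upper bound, we divide a flow into $\ell$ classes of disjoint paths and give each class its own time scale.

## 6 Sample Complexity under Latent Confounding

Weak instruments make (3) ill-conditioned, but an estimator could use the rest of the covariance. We now show that this does not help when confounding is rich enough.

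Rescale the variables so that $C=I$. Suppose $V=Z\sqcup R\sqcup H$, where $H$ consists of $|R|$ latent roots, each with an edge to every vertex of $R$. Adding such a set $H$ to a graph changes neither $\chi$ nor the validity of the instruments. Let $y\in R$, and let $P\subseteq R$ be any nonempty set of parents of $y$, with or without $y$ itself.

For $\theta\ge1$, call an admissible drift *$\theta$-regular* if $M_{HH}$ is a multiple of the identity and

$$\|M\|\le\theta,\qquad M+M^\top\preceq-I/\theta,\qquad M_{RH}M_{RH}^\top\succeq I/\theta.$$

All matrix norms are spectral norms.

**Theorem 5.** *There is $\delta_0>0$, depending only on $\theta$, with the following property. For every $\theta$-regular $M$ with strength $\rho$, and every $0<\delta\le\delta_0$, there is a $2\theta$-regular $M'$ such that $\|m'_{yP}-m_{yP}\|_2=\delta$ and the two stationary laws of $X_{Z\cup R}$ have Kullback–Leibler divergence at most $\theta^2\delta^2\rho^2/2$.*

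*Suppose that $M$ has spread at most $\kappa$, and that an estimator of $m_{yP}$ from $n$ independent samples has error below $\delta/2$ with probability at least $3/4$ under both drifts. Then*

$$n\ \ge\ \frac1{\theta^2\delta^2\rho^2}\ \ge\ \frac1{4\theta^2\delta^2}\exp\Big(\frac{\pi^2(\chi-1)}{\log4\kappa}\Big).$$

*Proof sketch.* We move $m_{yP}$ along the weakest canonical direction and adjust the latent loadings so that $\operatorname{Cov}(X_R\mid X_Z)$ stays fixed. Only the regression on $X_Z$ changes, and it changes by $O(\delta\rho)$. Le Cam's two-point argument gives the bound.

**Remark 3.** Regular drifts have spread at most $2\theta^2$, so for fixed $\theta$ the bound is exponential in $\chi$. The class also contains identifiable models. Start from $-I$, set $M_{RH}=I/2$, and perturb $M_{ZZ}$, $M_{RZ}$ and $M_{RR}$ slightly. The result is $5$-regular. Since $\Sigma_{PZ}$ depends only on these three blocks, it generically has full row rank when $\chi<\infty$.

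## 7 Restrictiveness of the Root Assumption

Roots are needed for the sharp constants above, but geometric decay holds without them. Following Sullivant et al. (2010), say that $(Q_1,Q_2)$ *trek-separates* $S_1$ from $S_2$ if, for every vertex $u$, either all paths from $u$ to $S_1$ meet $Q_1$ or all paths from $u$ to $S_2$ meet $Q_2$.

Put $\tilde M=\Sigma^{-1/2}M\Sigma^{1/2}$. By the Lyapunov equation, there are $0<a\le b$ with $\tilde M+\tilde M^\top\preceq-2aI$ and $\|\tilde M\|\le b$.

**Theorem 6.** *Let $(Q_1,Q_2)$ trek-separate $S_1$ from $S_2$, and put $q=|Q_1|+|Q_2|$. For every $k\ge1$, the $(kq+1)$-th canonical correlation between $X_{S_1}$ and $X_{S_2}$ is at most $2\big(\frac{b-a}{b+a}\big)^{k/2}$.*

*Proof sketch.* We apply the division argument of Theorem 2 to each side of the treks.

## 8 Conclusion and Future Work

A bottleneck does not lower the generic rank of the instrumental equations. It instead makes the instruments exponentially weak in the congestion, unless their rates are very widely separated. Under rich confounding, this limitation applies to every estimator.

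Three questions remain. We do not know $\rho^*(\kappa)$ exactly for arbitrary graphs, or whether the logarithm in Theorem 4 is necessary. The construction in Theorem 3 uses unbounded coefficients, so bounded drifts may obey a stronger inequality. Finally, Theorem 5 uses many confounders, and with few of them other Lyapunov equations may give better estimators.

# Appendix

## A Proofs

### A.1 Proof of Lemma 2

For large $\lambda$, the Neumann series writes each entry of $(\lambda I-M)^{-1}$ as a sum over walks. Split each walk from $S$ to $T$ at its first visit to $Q$. This factors the $(T,S)$ block as the $(T,Q)$ block times a $Q\times S$ matrix. The minors of order $|Q|+1$ are rational in $\lambda$ and vanish for large $\lambda$, so they vanish identically. ∎

### A.2 Ideal networks

An *ideal network* consists of an acyclic, loopless subgraph $G_0$ of $G$ whose sources lie in $Z$, together with rates $s_z>0$, edge weights $\omega_{u'u}$, and time constants $\tau_u\ge0$ at the non-source vertices. Define

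$$\Phi_z=\phi_{s_z}e_z,\qquad \Phi_u(s)=\frac1{1+\tau_us}\sum_{u'\to u\text{ in }G_0}\omega_{u'u}\Phi_{u'}(s).$$

For a set $P_0$ of non-source vertices, define $\mathcal V$ and $\mathcal E$ on $\mathbb R^{P_0}$ by (4), with $\sum_pv_p\Phi_p$ in place of $F_v$.

**Lemma 3.** *Suppose the $\Phi_p$, $p\in P_0$, are linearly independent. Then the canonical correlations of the ideal network are limits of those between $X_{P_0}$ and $X_Z$ under admissible drifts with the same rates $s_z$ and the given $C$.*

*Proof.* By dominated convergence, $\Phi_u$ is norm-continuous in the time constants. Generalized eigenvalues are continuous where $\mathcal V$ is definite. We may therefore assume that all $\tau_u>0$.

Set $m_{zz}=-s_z$ on $Z$. At the non-source vertices of $G_0$, set $m_{uu}=-1/\tau_u$ and $m_{uu'}=\omega_{u'u}/\tau_u$. Set the remaining diagonal entries to $-1$ and all other entries to zero. This matrix $M_0$ is triangular up to permutation, hence admissible. With diffusion $C_0$ equal to $2s_z$ on $Z$ and zero elsewhere, we have $F_{e_u}=\Phi_u$ on $G_0$.

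Replace $C_0$ by $C_\varepsilon=C_0+\varepsilon I$, which changes the covariance by $O(\varepsilon)$. Then multiply the state by the diagonal matrix $C^{1/2}C_\varepsilon^{-1/2}$. The diffusion becomes $C$, while the support, diagonal and spectrum of the drift and all canonical correlations are unchanged. Let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 3

Put $c=\lceil|P|/|Q|\rceil\ge2$. Every path from $Z$ to $P$ meets $Q$, so $\chi\ge c$, and Theorem 2 gives $\rho^*\le\beta_{c-1}$.

**Reduction to one hub.** Partition $P$ into at most $|Q|$ groups of size at most $c$, with $y$ in a group of size $c$. Give each group its own hub in $Q$ and as many instruments of its own as it has elements. Route the paths of each group through its hub, reaching $y$ through another member of its group. This shows that $\chi=c$.

We build an ideal network for each group. The groups use disjoint instruments, so $\mathcal V$ and $\mathcal E$ split as direct sums. By Lemma 3 and the monotonicity of $\beta_k$, it suffices to obtain strength at least $\beta=\beta_k(\kappa)$ for a group $p_0,\dots,p_k$ with $p_0\ne y$. For $k=0$, unit weights and zero time constants give strength one. Assume $k\ge1$.

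**Parameter choice.** With the points of Lemma 1, define

$$N(s)=\prod_{l=1}^k(s+\lambda_l),\qquad D(s)=\prod_{i=0}^k(s+\sigma_i),\qquad\alpha_i=\frac1{D(\sigma_i)D'(-\sigma_i)}.$$

Partial fractions in $s^2$ give

$$\frac{N(s)N(-s)}{D(s)D(-s)}=\sum_{i=0}^k\frac{d_i}{\sigma_i^2-s^2},\qquad d_i=\frac{\prod_l(\lambda_l^2-\sigma_i^2)}{\prod_{l\ne i}(\sigma_l^2-\sigma_i^2)}=2\sigma_i\alpha_iN(\sigma_i)N(-\sigma_i). \tag{5}$$

By interlacing, the numerator and the denominator of $d_i$ each have $i$ negative factors, so $d_i>0$. Since $|N(-\sigma_i)/N(\sigma_i)|=\beta$, we obtain

$$d_i=2\sigma_i\,\beta\,|\alpha_i|\,N(\sigma_i)^2.$$

Give the instruments the rates $\sigma_0,\dots,\sigma_k$. Give the hub $h$ time constant zero, and choose its incoming weights so that $\Phi_h$ has components $\sqrt{d_i}/(s+\sigma_i)$. Take

$$\Phi_{p_0}=\Phi_h,\qquad \Phi_{p_l}=\frac{\Phi_h}{1+s/\lambda_l}\quad(1\le l\le k).$$

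If $p_l=y$, it receives this input from $p_0$ instead of $h$. These $k+1$ functions are linearly independent, and their span is $\{(g/N)\Phi_h:\deg g\le k\}$.

**The two quadratic forms.** By (5), $\mathcal V(g)=\|g/D\|^2$. Expand $g/D=\sum_ig(-\sigma_i)/\big(D'(-\sigma_i)(s+\sigma_i)\big)$ and use $\langle F,1/(s+\sigma)\rangle=F(\sigma)$. This gives

$$\mathcal V(g)=\sum_i\alpha_i\,g(\sigma_i)g(-\sigma_i).$$

By (4),

$$\mathcal E(g)=\sum_i\frac{d_i\,g(\sigma_i)^2}{2\sigma_iN(\sigma_i)^2}=\beta\sum_i|\alpha_i|\,g(\sigma_i)^2.$$

**Reflection.** Put $\check g(s)=g(-s)$. The Cauchy–Schwarz inequality gives

$$\beta^2\mathcal V(g)^2\le\mathcal E(g)\,\mathcal E(\check g).$$

By (1), $\mathcal E(\check g)\le\mathcal V(\check g)=\mathcal V(g)$. Hence $\mathcal E(g)\ge\beta^2\mathcal V(g)$ for every $g$. ∎

### A.4 Schedules

A *schedule of length $\ell$* is a path system with acyclic union, partitioned into possibly empty classes $\Pi_1,\dots,\Pi_\ell$, such that:

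- the paths within each class are vertex-disjoint;
- no path visits the end of a path in a later class.

**Lemma 4.** *Consider a path system of size $j$ and congestion $c$.*

*(i) For every integer $\ell\ge\max(1,c\log j)$, there is a schedule of length $\ell$ with the same ends.*

*(ii) In the instrumental setting, if $j=|P|$ and no path joins two distinct vertices of $P'$, there is such a schedule of length $c$.*

*Proof.* View the system as an integer flow in the split network. Cancelling directed cycles preserves its starts and ends and does not increase its congestion. We may thus assume that its support is acyclic.

(i) Let $P_0$ be the set of ends, and truncate each path at its first vertex in $P_0$. No edge of a truncated path leaves $P_0$. Any vertex set meeting all truncated paths has at least $j/c$ elements. By Menger's theorem, their union contains at least $j/c$ disjoint paths from starts to ends, and each of these meets $P_0$ only once. Let them form $\Pi_1$.

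Subtracting $\Pi_1$ leaves a nonnegative integer flow between the remaining starts and ends, with congestion at most $c$. Repeat the step on this flow. After $\ell$ rounds, at most $j(1-1/c)^\ell<1$ paths remain.

(ii) We use the integer decomposition argument of Baum and Trotter (1978). Let $f$ be the flow. By integrality of flows, there is an integer flow $f'$ with $\lfloor f/c\rfloor\le f'\le\lceil f/c\rceil$ on every arc. It consists of disjoint paths, and $f-f'$ is a nonnegative flow of congestion at most $c-1$. Iterating gives $c$ classes of disjoint paths.

A path from $Z$ can enter $y$ only from $P'$. By hypothesis, a path ending in $P'$ therefore visits no other vertex of $P$. The path ending at $y$ visits exactly one $x\in P'$, its penultimate vertex. The path ending at $x$ lies in a different class. If that class is later, transfer the edge $x\to y$ to that path. The result is a schedule. ∎

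**Lemma 5.** *Consider a schedule of length $\ell\ge2$ with set of ends $P_0$. There is $K$ such that, for every $\kappa>1$, some admissible drift with spread at most $\kappa$ satisfies $1-\rho^2\le K\kappa^{-1/(2(\ell-1))}$, where $\rho$ is the strength for $P_0$.*

*Proof.* Let $Z_i$ and $P_i$ be the starts and ends of $\Pi_i$, let $G_0$ be the union of all the paths, and put $\xi=\kappa^{1/(\ell-1)}$. Set

$$s_z=\xi^{\ell-i}\quad(z\in Z_i),\qquad \tau_p=\xi^{-(\ell-i+1/2)}\quad(p\in P_i).$$

All other time constants are zero, and unused instruments have rate one. For $z\in Z_i$ and $p\in P_{i'}$, we have $\tau_ps_z=\xi^{i'-i-1/2}$.

The $z$-component of $\Phi_p$ is a sum over the paths from $z$ to $p$ in $G_0$. Each path contributes its weight times $\phi_{s_z}\prod_u(1+\tau_us)^{-1}$, where $u$ runs over its vertices other than $z$. Each factor $(1+\tau_us)^{-1}$ has modulus at most one on the imaginary axis, and direct integration gives

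$$\Big\|\frac{\phi_a}{1+\tau s}\Big\|^2=\frac1{1+\tau a},\qquad\Big\|\phi_a-\frac{\phi_a}{1+\tau s}\Big\|^2=\frac{\tau a}{1+\tau a}.$$

Let $z\in Z_i$. If the path visits $P_{i+1}\cup\dots\cup P_\ell$, its function has norm at most $\xi^{-1/4}$. Otherwise, by telescoping, it is within $|V|\xi^{-1/4}$ of $\phi_{s_z}$. For fixed weights, therefore,

$$\Phi_p=\sum_zT_{pz}\,\phi_{s_z}e_z+O(\xi^{-1/4}). \tag{6}$$

Here $T_{pz}$, for $z\in Z_i$, is the total weight of the paths from $z$ to $p$ that avoid $P_{i+1}\cup\dots\cup P_\ell$.

The square matrix $T$ does not depend on $\xi$ and is block triangular. If the edges of $\Pi_i$ have weight one and all others weight zero, then $T_{P_iZ_i}$ is a permutation matrix. Each diagonal block thus has a determinant that is a nonzero polynomial in the weights. Fix weights for which $T$ is invertible.

For large $\xi$, (6) bounds $\mathcal V(v)$ below by a positive constant times $\|v\|^2$. The difference $\mathcal V(v)-\mathcal E(v)$ is the squared distance from $\sum_pv_p\Phi_p$ to the span of the $\phi_{s_z}e_z$, so it is $O(\xi^{-1/2})\|v\|^2$. Lemma 3 now gives the claim for large $\kappa$. Enlarging $K$ covers the remaining values. ∎

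### A.5 Proof of Theorem 1

By Lemma 2 with $Q=\emptyset$ and (4), $\Sigma_{pz}=0$ unless there is a path from $z$ to $p$. Every nonzero minor of $\Sigma_{PZ}$ therefore yields a matching of the same size, so the rank is at most $\nu$.

Suppose $\nu\ge1$. A maximum matching gives a path system of size $\nu$. Lemmas 4(i) and 5, with $\kappa$ large, give an admissible drift at which some $\nu\times\nu$ minor is nonzero. This minor is a rational function of $M$, so it is generically nonzero.

Finally, (3) determines $m_{yx}$ exactly when deleting row $x$ lowers the rank of $\Sigma_{PZ}$. By the rank formula for $P$ and for $P\setminus\{x\}$, this holds generically exactly when every maximum matching covers $x$. ∎

### A.6 Proof of Theorem 4

The upper bounds follow from Lemmas 4 and 5.

For the lower bound, put $k=\chi-1$ and $\gamma=\kappa^{1/(2k)}$, and let $r$ have zeros $\gamma,\gamma^3,\dots,\gamma^{2k-1}$. Each $s\in[1,\kappa]$ is within a factor $\gamma$ of one of these zeros, and every factor of $r(s)$ has modulus at most one. Hence $\beta_k\le(\gamma-1)/(\gamma+1)$. Theorem 2 gives

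$$1-\rho^*(\kappa)^2\ge\frac{4\gamma}{(\gamma+1)^2}\ge\frac1\gamma.\qquad∎$$

### A.7 Proof of Theorem 5

All implied constants depend only on $\theta$. Write $A=M_{RR}$, $B=M_{RZ}$, $L=M_{RH}$, $\Lambda=LL^\top$ and $M_{HH}=-\mu I$. Regularity gives $\|\Sigma\|\le\theta$ and $s_z,\mu\in[1/(2\theta),\theta]$.

**The conditional law.** Given $X_Z$, the vector $X_R$ is Gaussian with mean $\Gamma X_Z$ and covariance $\Psi$. The off-diagonal blocks of the Lyapunov equation show that $\Gamma$ has columns $\gamma_z=(s_zI-A)^{-1}Be_z$ and that $\Sigma_{RH}=(\mu I-A)^{-1}L/(2\mu)$. In particular, $(A\Gamma+B)\Sigma_{ZZ}=\Gamma/2$. Substituting $\Sigma_{RR}=\Psi+\Gamma\Sigma_{ZZ}\Gamma^\top$ into the $(R,R)$ block gives

$$A\Psi+\Psi A^\top+\Gamma\Gamma^\top+I+\mathcal T_A(\Lambda)=0, \tag{7}$$

where

$$\mathcal T_A(\Lambda)=\frac1{2\mu}\big[(\mu I-A)^{-1}\Lambda+\Lambda(\mu I-A)^{-\top}\big].$$

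If $A+A^\top\preceq0$, this map has the inverse

$$\mathcal T_A^{-1}(Y)=2\mu\int_0^\infty e^{(A-\mu I)t}(\mu I-A)\,Y\,(\mu I-A)^\top e^{(A-\mu I)^\top t}\,dt.$$

The inverse preserves symmetry and has norm at most $\|\mu I-A\|^2$.

**The alternative drift.** Choose a unit vector $v\in\mathbb R^P$ with $\mathcal E(v)=\rho^2\mathcal V(v)\le\theta\rho^2$. Put $A'=A+\delta e_yv^\top$, and keep $B$ and the rates on $Z\cup H$ unchanged. For $\delta\le1/(4\theta)$, the matrix $A'+A'^\top$ is negative definite. By the resolvent identity, the new regression matrix $\Gamma'$ has columns

$$\gamma'_z=\gamma_z+\delta\,(v^\top\gamma_z)\,g_z,\qquad g_z=(s_zI-A')^{-1}e_y. \tag{8}$$

Since $\|g_z\|\le2\theta$ and $\|\Gamma\|\le2\theta^2$, we have $\|\Gamma'-\Gamma\|\le2\theta\delta\|\Gamma^\top v\|=O(\delta)$.

Define $\Lambda'$ by requiring (7) for $(A',\Gamma',\Lambda')$ with the *same* $\Psi$. Subtracting the two equations gives

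$$\mathcal T_{A'}(\Lambda'-\Lambda)=(\mathcal T_A-\mathcal T_{A'})(\Lambda)-(A'-A)\Psi-\Psi(A'-A)^\top-(\Gamma'\Gamma'^\top-\Gamma\Gamma^\top).$$

Each term on the right has norm $O(\delta)$, so $\|\Lambda'-\Lambda\|=O(\delta)$. Since $\|L^{-1}\|^2\le\theta$, for small $\delta_0$ we can set $L'=L(L^{-1}\Lambda'L^{-\top})^{1/2}$. Then $L'L'^\top=\Lambda'$ and $\|L'-L\|=O(\delta)$.

After decreasing $\delta_0$, the resulting drift $M'$ is admissible and $2\theta$-regular. Equation (7) determines the conditional covariance uniquely, so under $M'$ it is again $\Psi$.

**The divergence.** Fix $w\in\mathbb R^R$. Under $M'$, the variable $w^\top(X_R-\Gamma'X_Z)$ has variance $w^\top\Psi w$, and its $y$-component in (2) is $w^\top(sI-A')^{-1}e_y$. By (1), $2s_z(w^\top g_z)^2\le w^\top\Psi w$. Since $w$ is arbitrary,

$$g_z^\top\Psi^{-1}g_z\le\frac1{2s_z}\le\theta.$$

The law of $X_Z$ is the same under both drifts. By (8), the divergence is

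$$\frac{\delta^2}2\sum_z\Sigma_{zz}(v^\top\gamma_z)^2\,g_z^\top\Psi^{-1}g_z\ \le\ \frac{\theta\delta^2}2\,\mathcal E(v)\ \le\ \frac{\theta^2\delta^2\rho^2}2.$$

An estimator as in the theorem forces the total variation distance between the two $n$-sample laws to be at least $1/2$. By Pinsker's inequality, that distance is at most $\sqrt n\,\theta\delta\rho/2$. Hence $n\ge(\theta\delta\rho)^{-2}$, and Theorem 2 gives the second bound. ∎

### A.8 Proof of Theorem 6

Let $r$ be as in Section 3.3, with any $k$ distinct positive zeros. For $U\in\mathcal H^V$, Plancherel's theorem gives

$$\langle U,F_w\rangle=\sum_u\sqrt{c_{uu}}\;w^\top U_u(-M)\,e_u.$$

Therefore $\langle rU,F_w\rangle=\langle U,F_{r(-M)^\top w}\rangle$. By (2), it follows that

$$|\langle rU,F_w\rangle|\le\|r(-\tilde M)\|\,\|U\|\,\|F_w\|. \tag{9}$$

Let $V_1$ be the set of vertices all of whose paths to $S_1$ meet $Q_1$, and let $V_2=V\setminus V_1$. All paths from $V_2$ to $S_2$ meet $Q_2$.

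By Lemma 2, there is a subspace of $\mathbb R^{S_1}$ of codimension at most $k|Q_1|$ on which $F_{v,u}/r\in\mathcal H$ for all $u\in V_1$. Likewise, there is a subspace of $\mathbb R^{S_2}$ of codimension at most $k|Q_2|$ on which $F_{w,u}/r\in\mathcal H$ for all $u\in V_2$.

For $v$ and $w$ in these subspaces, split the sum in (2) into its parts over $V_1$ and $V_2$, and apply (9) to each part. This gives

$$|v^\top\Sigma w|\le2\|r(-\tilde M)\|\,\|F_v\|\,\|F_w\|.$$

By the min–max principle for singular values, the $(kq+1)$-th canonical correlation is at most $2\|r(-\tilde M)\|$. Letting all zeros tend to $b$ bounds it by $2\|(\tilde M+bI)(\tilde M-bI)^{-1}\|^k$.

Finally, for $x\ne0$,

$$\frac{\|(\tilde M+bI)x\|^2}{\|(\tilde M-bI)x\|^2}=\frac{1-\eta}{1+\eta},\qquad\eta=\frac{-2b\,x^\top\tilde Mx}{\|\tilde Mx\|^2+b^2\|x\|^2}\ge\frac ab.$$

Hence $\|(\tilde M+bI)(\tilde M-bI)^{-1}\|^2\le(b-a)/(b+a)$, which proves the theorem. ∎
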